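# Exact Sparse MLE for Joint Interference Mitigation and Data Recovery Without an Initialization Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—A receiver observes a noisy mixture of sparse data and sparse interference with known individual sparsity levels. Liu, Lau and Kong showed that alternating optimization (AO) solves the resulting sparse maximum likelihood estimation (MLE) problem if the restricted isometry constant $\delta$ of order $4K$ is at most $0.1$ and every nonzero amplitude exceeds 15 times the noise norm plus a multiple of the initial error. We replace these conditions by a bound on the *residual-to-amplitude ratio* (RAR) of a least squares fit. For each integer $t\ge2$ and constant $\delta$ of order $tK$, we give an algorithm that needs no initial point and finds the exact MLE whenever some support has RAR below $1-\delta\sqrt{t/(t-1)}$. Its cost is polynomial in the dimensions, the inverse slack in this bound, and the logarithm of the dynamic range. Above $1-\delta$ the problem is NP-hard. For $t=4$ and $\delta=0.1$, these two thresholds are $0.884$ and $0.9$, and the factor 15 drops to $1.6$. We also show that, at order $2K$, the sharp RAR threshold for global convergence of AO with exactly solved subproblems is $1/(1+\delta)-\delta$.

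**Index Terms**—Compressive sensing, interference mitigation, sparse maximum likelihood estimation

## I. INTRODUCTION

When both data and interference are sparse, a receiver can estimate them together by maximizing the likelihood under *individual sparsity levels* (ISLs) constraints. Liu, Lau and Kong [1] formulated this non-convex problem and proposed an AO algorithm whose subproblems are handled by CoSaMP [2]. Their main result [1, Theorem 3] gives convergence to the global optimum if the ISLs restricted isometry property (RIP) of order $4K$ holds with $\delta\le0.1$ and

$$x_{\min}>15\sqrt{1.1}\,\|x_I^{(0)}-x_I\|+\eta+15\|n\|. \tag{1}$$

Here $x_{\min}$ is the smallest nonzero amplitude, $x_I^{(0)}$ is the initial estimate of the interference $x_I$, $\eta$ is a precision parameter and $n$ is the noise. Thus (1) requires the interference to be known accurately in advance.

Several other lines of work bear on this problem. For one sparse block, Cai and Zhang [3] proved that $\delta<\sqrt{(t-1)/t}$ at order $tK$ is the sharp condition for $\ell_1$ recovery when $t\ge4/3$. Stable recovery with several blocks was established for weighted $\ell_1$ minimization in [4] and for thresholding algorithms in [5]. These results bound the estimation error and do not by themselves identify the MLE. Concave penalties [6]–[8] and splicing [9] recover the true support under sparse or restricted eigenvalue conditions, with Gaussian noise and amplitudes of order $\sqrt{\log N}$. AO over non-convex sets is analyzed in [11] under an initialization condition.

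The closest explicit optimality condition that we know is due to Carlsson, Gerosa and Olsson [10]. It concerns one block with normalized columns and uses only the lower RIP bound of order $2K$. In our terminology, it certifies a local minimizer of a relaxation as the MLE if its RAR is below $1-2\delta$. It comes with no bound on the time needed to find that point.

We show that the MLE can be both found and certified in polynomial time up to an RAR of $1-\sqrt2\,\delta$ at order $2K$, and up to $1-\delta\sqrt{t/(t-1)}$ at order $tK$ (Theorem 3). Theorem 1 shows that no polynomial-time algorithm can pass $1-\delta$ unless P = NP. There are two main obstacles.

- **AO has spurious fixed points.** Even with exactly solved subproblems, it can stall once the RAR reaches $1/(1+\delta)-\delta$, and this value is sharp (Theorem 2). Theorem 3 therefore needs a different iteration.
- **The RAR condition is not convex.** It says that each index has either a large coefficient or a small residual correlation. We construct a search direction that turns this alternative into a linear inequality, with no loss in the constant (Lemma 4).

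*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\langle u,v\rangle=\operatorname{Re}(u^Hv)$, and $s_+=\max\{s,0\}$. The $j$-th entry of $z$ is $z(j)$. For an index set $A$, the vector $z_A$ agrees with $z$ on $A$ and is zero elsewhere, and $\Phi_A$ is the corresponding column submatrix of $\Phi$.

## II. SYSTEM MODEL

The received signal is

$$y=\Phi x+n,\qquad \Phi\in\mathbb C^{M\times N}.$$

The indices are partitioned into a data block $\Omega_S$ and an interference block $\Omega_I$. For $\ell\in\{S,I\}$ we write $z_\ell$ for $z_{\Omega_\ell}$. The vector $x_\ell$ has $K_\ell\ge1$ nonzero entries, and $K=K_S+K_I$.

Call an index set *admissible* if it contains exactly $K_\ell$ indices of each $\Omega_\ell$. Let $\Sigma$ be the set of vectors supported within an admissible set. The sparse MLE problem is

$$\mathcal P:\quad \min_{z\in\Sigma} f(z),\qquad f(z)=\|y-\Phi z\|^2 .$$

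In [1] the sparsity constraints are equalities. The optimal solutions in Theorems 2 and 3 have exactly $K_\ell$ nonzero entries per block, so they solve that version too.

**Definition 1** (ISLs-RIP [1]). For an integer $t\ge2$ and $\delta\in(0,1)$, the matrix $\Phi$ satisfies RIP$(t,\delta)$ if

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$$

for every $z$ with at most $tK_\ell$ nonzero entries in each $\Omega_\ell$.

Throughout, $G=\Phi^H\Phi$, $\kappa=\sqrt{t/(t-1)}$, and $\Phi$ satisfies at least RIP$(2,\delta)$.

## III. OPTIMALITY OF A LEAST SQUARES FIT

**Definition 2** (RAR). For an admissible set $T$, let $x^\circ$ minimize $f$ over the vectors supported in $T$. Put

$$g=\Phi^H(y-\Phi x^\circ),\qquad a_\ell=\min_{j\in T\cap\Omega_\ell}|x^\circ(j)|.$$

The RAR of $T$ is

$$\rho(T)=\max_\ell\ \|g_\ell\|_\infty/a_\ell,$$

with $\rho(T)=\infty$ if some $a_\ell$ is zero.

This is a blockwise form of the $L$-stationarity parameter of Beck and Eldar [12]. The set $T$ need not be the support of $x$, and the two blocks may have very different powers.

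Note that $g_T=0$. Let $T'$ be another admissible set, and put $A=T\setminus T'$ and $B=T'\setminus T$. These sets have equal sizes within each block, so

$$\|g_B\|\le\rho(T)\,\|x^\circ_A\|. \tag{2}$$

**Lemma 1** (Optimality Certificate). *If $\rho=\rho(T)<\infty$, then every $z\in\Sigma$ satisfies*

$$(1-\delta-\rho)\|z-x^\circ\|^2\le f(z)-f(x^\circ)\le(1+\delta+\rho)\|z-x^\circ\|^2 .$$

*In particular, $x^\circ$ is the unique solution of $\mathcal P$ if $\rho<1-\delta$.*

*Proof:* Let $z$ be supported in an admissible $T'$, and let $h=x^\circ-z$. Then $f(z)-f(x^\circ)=\|\Phi h\|^2+2\langle g_B,h_B\rangle$. Since $h_A=x_A^\circ$, (2) gives $2|\langle g_B,h_B\rangle|\le2\rho\|h_A\|\|h_B\|\le\rho\|h\|^2$. Now apply the RIP. ∎

**Lemma 2** (RAR of the True Support). *Let $T$ be the support of $x$, and let $\theta>0$. Then $\|x^\circ-x\|\le\|n\|/\sqrt{1-\delta}$. Moreover, $\rho(T)\le\theta$ if*

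$$x_{\min}>\Big(\frac1{1-\delta}+\frac{1+\delta}{\theta^2}\Big)^{1/2}\|n\|. \tag{3}$$

*If $n\sim\mathcal{CN}(0,\sigma^2I)$ and $0<\zeta<1/2$, then $\rho(T)\le\theta$ with probability at least $1-2\zeta$ provided that*

$$x_{\min}>\sigma\sqrt{\frac{\ln(K/\zeta)}{1-\delta}}+\frac\sigma\theta\sqrt{(1+\delta)\ln(N/\zeta)}. \tag{4}$$

*Proof:* Write $n=n_1+n_2$, where $n_1$ is the orthogonal projection of $n$ onto the range of $\Phi_T$. Then $\Phi(x^\circ-x)=n_1$ and $g=\Phi^Hn_2$. Hence $\|x^\circ-x\|\le\|n_1\|/\sqrt{1-\delta}$ and $\|g\|_\infty\le\sqrt{1+\delta}\,\|n_2\|$.

We have $\rho(T)\le\theta$ whenever $x_{\min}>\|x^\circ-x\|_\infty+\|g\|_\infty/\theta$. By Cauchy–Schwarz, (3) implies this inequality. For Gaussian noise, the entries of $x^\circ-x$ and $g$ are circular Gaussian, with variances at most $\sigma^2/(1-\delta)$ and $\sigma^2(1+\delta)$ respectively. A union bound gives (4). ∎

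The value $1-\delta$ in Lemma 1 is also a computational limit. We prove this by encoding a graph in the Gram matrix. A construction of the same general kind is used in [13] for a different hardness question.

**Theorem 1** (Hardness Above $1-\delta$). *Fix $\delta\in(0,1)$ and $\theta>1-\delta$. Problem $\mathcal P$ is NP-hard even when RIP$(t,\delta)$ holds for every $t$ and every admissible set has RAR at most $\theta$.*

*Proof:* Take a graph with $N_S$ vertices and adjacency matrix $D$, and ask whether it has a $k$-clique. Fix a rational $\beta>0$ with $1-\delta<\beta^2<\min\{1,\theta\}$. Set

$$\eta=N_S^{-4},\qquad \Phi=\operatorname{diag}\big(\beta(I-\eta D),\,1\big),\qquad y=\Phi^{-1}\mathbf 1 .$$

The last coordinate is the interference block, with $K_I=1$, and $K_S=k$.

The data block of $G$ is $\beta^2(I-E)$, where $E=2\eta D-\eta^2D^2$. The spectral norm and the absolute row sums of $E$ are at most $3\eta N_S$. So the RIP holds at every order when $N_S$ is large.

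Let $T$ be admissible, and let $e(T)$ count the edges spanned by its data indices. Since $\Phi^Hy=\mathbf 1$, the Neumann series shows that the fitted data coefficients are $\beta^{-2}(1+O(\eta N_S))$. It also gives $\|g\|_\infty\le1+O(\eta N_S)$ and

$$f(x^\circ)=\|y\|^2-1-\beta^{-2}\big(k+4\eta\,e(T)+O(\eta^2N_S^3)\big).$$

For large $N_S$ we get $\rho(T)\le\theta$. Since $\eta^2N_S^3=\eta/N_S$, an optimal support maximizes $e(T)$ and so decides the clique question. ∎

## IV. JOINT INTERFERENCE MITIGATION AND DATA RECOVERY

### A. The Exact Threshold of Alternating Optimization

By *exact AO* we mean the iteration that minimizes $f$ over $K_S$-sparse data vectors with the interference fixed, and then over $K_I$-sparse interference vectors with the data fixed. Ties are broken arbitrarily. The analysis in [1] uses (1) to argue that CoSaMP solves these subproblems exactly.

**Theorem 2** (Global Convergence of Exact AO). *Let $\theta_{\rm AO}=1/(1+\delta)-\delta$.*

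1. *If RIP$(2,\delta)$ holds and $\rho(T)<\theta_{\rm AO}$, then exact AO converges to $x^\circ$, the unique solution of $\mathcal P$, from every initial point.*
2. *Let $0\le\rho<1-\delta$ and $\rho\ge\theta_{\rm AO}$. There is an instance with $K_S=K_I=1$ that satisfies RIP$(t,\delta)$ for every $t$, whose optimal support has RAR $\rho$, and in which exact AO has a non-optimal fixed point.*

*In particular, the sharp condition without noise is $\delta<(\sqrt5-1)/2$.*

*Proof:* 1) Write $\rho=\rho(T)$, and note that $\theta_{\rm AO}<1-\delta$. After the first iteration the iterates lie in $\Sigma$ and $f$ is non-increasing. By Lemma 1 they are bounded.

Every limit point $z$ lies in $\Sigma$ and minimizes $f$ over each block with the other block fixed. Indeed, replacing one block of an iterate by any feasible block gives a value at least $\lim f=f(z)$, and we may pass to the limit. It remains to show that $z=x^\circ$.

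Choose an admissible $T'$ containing the support of $z$. Define $A,B$ as in (2), and put $C=T\cap T'$, $h=x^\circ-z$ and $L=1+\delta$. Blockwise optimality implies that $\Phi^H(y-\Phi z)=Gh+g$ vanishes on $T'$. Define

$$d=\frac{h_A}L+h_B+\frac{2h_C}{1+L},\qquad u=\frac{h_A}L+Lh_B+h_C .$$

Block $\ell$ of $z+d_\ell$ is supported in $T$. Hence $f(z+d_\ell)\ge f(z)$, that is, $2\langle d_\ell,Gh+g\rangle\le\|\Phi d_\ell\|^2$. Add these two inequalities, and use the parallelogram law and the RIP for $d_S-d_I$. This gives

$$\tfrac2L\langle h_A,Gh\rangle\le\tfrac12\|\Phi d\|^2+\tfrac L2\|d\|^2 .$$

Also $\langle h_C,Gh\rangle=0$, and by (2),

$$\langle h_B,Gh\rangle=-\langle h_B,g\rangle\le\rho\|h_A\|\|h_B\|\le\tfrac{\rho L}2\|d\|^2 .$$

Combining these relations,

$$2\langle u,Gh\rangle\le\tfrac12\|\Phi d\|^2+\big(\tfrac L2+\rho L^2\big)\|d\|^2. \tag{5}$$

On the other hand, $u+h=(1+L)d$ and $u-h=\delta(d_B-d_A)$. Polarization and the RIP give

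$$2\langle u,Gh\rangle\ge\tfrac{(1+L)^2}2\|\Phi d\|^2-\tfrac{\delta^2L}2\|d\|^2. \tag{6}$$

Suppose $d\ne0$. Then (5), (6) and $\|\Phi d\|^2\ge(1-\delta)\|d\|^2$ yield

$$(L+2)(1-\delta)-\delta^2\le1+2\rho L .$$

This says $\rho\ge\theta_{\rm AO}$, a contradiction. Hence $d=0$ and $z=x^\circ$.

2) Take the blocks $\{1,2\}$ and $\{3,4\}$, and let $\Phi=G^{1/2}$ with $G=(1+\delta)I-\frac\delta2\mathbf 1\mathbf 1^T$. The eigenvalues of $G$ are $1\pm\delta$. Put

$$x^\circ=(1,0,1,0)^T,\qquad g=-\rho\,(0,1,0,1)^T,\qquad y=\Phi x^\circ+\Phi^{-1}g .$$

The set $\{1,3\}$ has RAR $\rho$, so $x^\circ$ is the unique optimum by Lemma 1.

Let $\beta=\delta+\rho<1$ and $z=-\beta(0,1,0,1)^T$. Then $\Phi^H(y-\Phi z)=(1-\delta\beta)(1,0,1,0)^T$, so $z$ is optimal on its own support. Moving either block to its other index, with coefficient $s$, changes $f$ by

$$(1+\tfrac\delta2)(|s|^2+\beta^2)-2(1-\tfrac{\delta\beta}2)\operatorname{Re}s .$$

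This is nonnegative for all $s$ exactly when $(1+\delta)\beta\ge1$, that is, when $\rho\ge\theta_{\rm AO}$. If $\rho>\theta_{\rm AO}$ it is positive for all $s$, and no tie-breaking rule escapes from $z$. ∎

### B. A Polynomial-Time Algorithm Beyond the AO Threshold

Fix $\epsilon>0$ with $\kappa\delta+2\epsilon\le1$, and put

$$\lambda=1-\kappa\delta-\epsilon\in[\epsilon,1).$$

The algorithm searches over two amplitude thresholds and two $\ell_1$ radii. For each choice, it runs a projected iteration along the following direction.

Given $\tau>0$ and $m,p\in\mathbb C$, write $m=\mu\varsigma$ with $\mu\ge0$ and $|\varsigma|=1$, taking $\varsigma=1$ if $m=0$. Put $\omega=\operatorname{Re}(\bar\varsigma p)$ and $\nu=\max\{\tau,\mu\}$. Define $\gamma$ and $\alpha$ by three cases:

| Case | Condition | $\gamma$ | $\alpha$ |
|---|---|---|---|
| 1 | $\omega\le\nu$ | $0$ | $\nu$ |
| 2 | $\omega>\nu$ and $\omega\ge2\mu$ | $1$ | $\tau$ |
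| 3 | $\nu<\omega<2\mu$ | $(\omega-\mu)/\mu$ | $\omega-\gamma(\omega-\tau)$ |

Set $\phi=p-\alpha\varsigma$ and $\psi=\gamma m$.

For a vector $m\in\mathbb C^N$, let $p=m+\lambda^{-1}\Phi^H(y-\Phi m)$. Apply the scalar rule entrywise, with threshold $\tau_\ell$ in block $\ell$, to obtain vectors $\phi$ and $\psi$. The search direction is

$$F(m)=\lambda\phi+(G-\lambda I)\psi .$$

If every entry is in Case 1, this is a negative subgradient of $f/2$ plus the minimax concave penalty of [6]. Cases 2 and 3 supply the correction that our proof needs.

Let $H(m)$ keep the $K_\ell$ largest entries of each block, so that $H(m)$ is a nearest point of $\Sigma$ to $m$. Put $\chi=\epsilon^3/128$ and $\Gamma=13N^2/\epsilon$.

*Procedure HALVE* (input $z\in\Sigma$, $r>0$, $\tau_S$, $\tau_I$):

**Initialization:** Let $\xi=\epsilon^2r/32$. Let $W$ contain all indices, except that in a block with $\tau_\ell>r$ it contains only the support of $z_\ell$.

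**Step 1:** For every pair of nonnegative radii $R_\ell=\|z_\ell\|_1+i_\ell\sqrt{K_\ell}\,\xi$, with integers $|i_\ell|\le64/\epsilon^2$, let $P_{\mathcal C}$ be the Euclidean projection onto

$$\mathcal C=\{m:\ m=m_W,\ \|m_S\|_1\le R_S,\ \|m_I\|_1\le R_I\}.$$

Start from $m=P_{\mathcal C}(z)$ and perform $\lceil(\Gamma/\chi)^2\rceil$ updates

$$m\leftarrow P_{\mathcal C}\big(m+\chi\Gamma^{-2}F(m)\big).$$

**Step 2:** Among the vectors $H(m)$, over all iterates of all runs, return one with the smallest value of $f$.

*Algorithm RS-SMLE* (radius search for $\mathcal P$):

**Initialization:** Let $r_0=\|y\|/\sqrt{1-\delta}$. Enumerate the pairs $\tau_\ell=(1-\epsilon)^{k_\ell}r_0$, with integers $k_\ell\ge0$, in order of increasing $\max\{k_S,k_I\}$.

**Step 1:** For the current pair, set $z=0$ and $r=r_0$. While $r\ge\min\{\tau_S,\tau_I\}$, replace $z$ by the output of HALVE and then replace $r$ by $r/2$.

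**Step 2:** If the support of $z$ is admissible and has RAR below $1-\delta$, output its least squares fit and stop. Otherwise return to Step 1 with the next pair.

**Theorem 3** (Conditions for the Optimality of RS-SMLE). *Suppose that $\Phi$ satisfies RIP$(t,\delta)$ and that some admissible set $T$ satisfies*

$$\rho(T)\le1-\sqrt{\frac t{t-1}}\;\delta-2\epsilon. \tag{7}$$

*Given $\Phi,y,K_S,K_I,t,\delta$ and $\epsilon$, Algorithm RS-SMLE outputs the least squares fit $x^\circ$ on $T$, which is the unique solution of $\mathcal P$. The number of real arithmetic operations, including square roots, is bounded by a fixed polynomial in $M$, $N$, $1/\epsilon$ and $\log(2+\|y\|/\min_\ell a_\ell)$.*

The proof uses three lemmas. The first adapts the sparse decomposition of a polytope of Cai and Zhang [3] to two blocks with slack.

**Lemma 3** (RIP on the Cone). *Assume RIP$(t,\delta)$. Let $T$ be admissible and $\xi\ge0$, and suppose that for both $\ell$,*

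$$\|h_{\Omega_\ell\setminus T}\|_1\le\|h_{\Omega_\ell\cap T}\|_1+\sqrt{K_\ell}\,\xi. \tag{8}$$

*Then there is a set $V\supseteq T$ such that $v=h_V$ and $w=\kappa(\|v\|+\sqrt2\,\xi)$ satisfy*

$$\|h\|\le w,\qquad \langle v,Gh\rangle\ge\|v\|^2-\delta\|v\|\,w .$$

*Proof:* Let $s_\ell$ be the left side of (8). For $j\in\Omega_\ell\setminus T$ with $h(j)\ne0$, put

$$q_j=\min\{1,\ (t-1)K_\ell|h(j)|/s_\ell\}.$$

These numbers sum to at most $(t-1)K_\ell$ in block $\ell$. A unit cube cut by an integer bound on the coordinate sum has only 0–1 vertices. So there is a random set $Q$ of these indices with $\Pr(j\in Q)=q_j$ and $|Q\cap\Omega_\ell|\le(t-1)K_\ell$.

Let $V=T\cup\{j:q_j=1\}$. Define $u(j)=h(j)/q_j$ on $Q\setminus V$ and $u(j)=0$ elsewhere. Then $\mathbb E(v+u)=h$, and by (8),

$$\mathbb E\|u\|^2\le\sum_\ell\frac{s_\ell^2}{(t-1)K_\ell}\le\sum_\ell\frac{(\|h_{\Omega_\ell\cap T}\|+\xi)^2}{t-1}\le\frac{(\|v\|+\sqrt2\,\xi)^2}{t-1}.$$

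The supports of $u$ and $v$ are disjoint, so $\|h\|^2\le\mathbb E\|v+u\|^2\le w^2$.

Both vectors are supported in $T\cup Q$, and the principal submatrix of $G-I$ on this set has norm at most $\delta$. Hence $\langle v,G(v+u)\rangle\ge\|v\|^2-\delta\|v\|\|v+u\|$. Take expectations. ∎

The set $V$ depends on the unknown solution. The next lemma lets one direction serve for every possible $V$.

**Lemma 4** (Scalar Inequality). *Let $b,p^\circ\in\mathbb C$ satisfy either (a) $|b|\ge\tau$ and $p^\circ=b$, or (b) $b=0$ and $|p^\circ|\le\tau$. For any $m,p\in\mathbb C$, put*

$$\Lambda=\langle\phi,b-m\rangle+\langle\psi,p-p^\circ\rangle,\qquad \Delta=\langle b-m,p-p^\circ\rangle .$$

*Then $\Lambda\ge\Delta$. Under (b), also $\Lambda\ge0$. Moreover,*

$$|\psi|\le\min\{|m|,|p-m|\},\qquad|\phi|\le2|p-m|+(\tau-|m|)_+ . \tag{9}$$

*Proof:* After a rotation we may assume $\varsigma=1$. In all three cases,

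$$\alpha\ge\tau,\qquad 0\le\gamma\le1,\qquad\gamma(\omega-\tau)\ge0,\qquad\alpha-\omega+\gamma(\omega-\tau)\ge0,$$

and

$$\Lambda-\Delta=\langle b-\mu,\,p^\circ-\alpha\rangle+\gamma\mu(\omega-\operatorname{Re}p^\circ).$$

Under (b), we therefore have

$$\Lambda-\Delta\ge\mu(\alpha-\tau)+\gamma\mu(\omega-\tau)\ge0,\qquad \Lambda\ge\mu\big(\alpha-\omega+\gamma(\omega-\tau)\big)\ge0 .$$

Under (a), put $s=|b|\ge\tau$. Since $\operatorname{Re}b\le s$,

$$\Lambda-\Delta\ge J:=(s-\alpha)(s-\mu)+\gamma\mu(\omega-s).$$

*Case 1.* Here $J=(s-\nu)(s-\mu)$. Either $\nu=\mu$ or $s\ge\nu\ge\mu$, so $J\ge0$.

*Case 2.* Here $J=(s-\tau)(s-2\mu)+\mu(\omega-\tau)$, which is nonnegative if $s\ge2\mu$. If $s<2\mu$, then

$$(s-\tau)(2\mu-s)\le\tfrac14(2\mu-\tau)^2\le\mu(2\mu-\tau)\le\mu(\omega-\tau).$$

*Case 3.* Here $J=(s-\omega)^2+\gamma(\omega-\tau)(s-\mu)$, which is nonnegative if $s\ge\mu$. If $s<\mu$, then

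$$(\omega-s)^2\ge4(\omega-\mu)(\mu-s)=4\gamma\mu(\mu-s)\ge\gamma(\omega-\tau)(\mu-s).$$

It remains to prove (9). In Case 1, $\psi=0$ and $\alpha-\mu=(\tau-\mu)_+$. In Cases 2 and 3, $\gamma\mu\le\omega-\mu\le|p-m|$ and $(1-\gamma)\mu\le\alpha\le\omega$, so $|\alpha-\mu|\le|p-m|$. In every case $|\phi|\le|p-m|+|\alpha-\mu|$, and (9) follows. ∎

Call the thresholds *valid* if $\|g_\ell\|_\infty\le\lambda\tau_\ell$ and $\tau_\ell\le a_\ell$ for both $\ell$.

**Lemma 5** (Error Halving). *Under the hypotheses of Theorem 3, suppose that the thresholds are valid, $z\in\Sigma$ and $\|z-x^\circ\|\le r$. Then the output $z'$ of HALVE satisfies $\|z'-x^\circ\|\le r/2$.*

*Proof:* If $\tau_\ell>r$, then $z$ is nonzero on $T\cap\Omega_\ell$, so this set is the support of $z_\ell$. Thus $T\subseteq W$, and every index of $W\setminus T$ lies in a block with $\tau_\ell\le r$.

Since $\big|\|z_\ell\|_1-\|x^\circ_\ell\|_1\big|\le\sqrt{2K_\ell}\,r$, one of the runs has

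$$\|x_\ell^\circ\|_1\le R_\ell\le\|x^\circ_\ell\|_1+\sqrt{K_\ell}\,\xi\quad\text{for both }\ell .$$

Consider that run. We have $x^\circ\in\mathcal C$, and the triangle inequality shows that $h=x^\circ-m$ satisfies (8) for every $m\in\mathcal C$. Put $s=\epsilon r/4$, and suppose that the current iterate has $s\le\|h\|\le r$.

We first bound $\langle F(m),h\rangle$ from below. Let $p^\circ=x^\circ+g/\lambda$, so that

$$\lambda(p-p^\circ)=(G-\lambda I)h .$$

By validity, the pair $(x^\circ(j),p^\circ(j))$ satisfies (a) of Lemma 4 for $j\in T$ and (b) for $j\notin T$. Take $V$ from Lemma 3. Use $\Lambda_j\ge\Delta_j$ on $V$ and $\Lambda_j\ge0$ outside $V$. Since $1-\lambda-\kappa\delta=\epsilon$ and $\kappa\delta\le1$,

$$\langle F(m),h\rangle=\lambda\sum_j\Lambda_j\ge\langle v,(G-\lambda I)h\rangle\ge\epsilon\|v\|^2-\sqrt2\,\xi\|v\| .$$

Now $\sqrt2\,\xi\le\epsilon s/5$, and Lemma 3 gives $\|v\|\ge s/\sqrt2-s/5\ge s/2$. Therefore

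$$\langle F(m),h\rangle\ge\epsilon s^2/8=\chi r^2. \tag{10}$$

Next we bound $F(m)_W$. We have $\|G\|\le\operatorname{tr}G\le2N$ and $\lambda(p-m)=Gh+g$. By (9),

- $\lambda|\phi(j)|\le2|(Gh)(j)|+3r$ for $j\in W$;
- $|\psi(j)|\le|(Gh)(j)|/\lambda$ for $j\in T$;
- $|\psi(j)|\le|h(j)|$ for $j\notin T$.

So $\lambda\|\phi_W\|\le7Nr$ and $\|\psi\|\le3Nr/\epsilon$. Since $\|G-\lambda I\|\le2N$,

$$\|F(m)_W\|\le\Gamma r. \tag{11}$$

The projection $P_{\mathcal C}$ ignores the entries outside $W$, fixes $x^\circ$ and is non-expansive. By (10) and (11), the update decreases $\|h\|^2$ by at least $(\chi/\Gamma)^2r^2$. The run starts with $\|h\|\le r$, so some iterate has $\|h\|<s$. That iterate satisfies $\|H(m)-x^\circ\|\le2s$.

Finally, (7) gives $1-\delta-\rho(T)\ge2\epsilon$ and $1+\delta+\rho(T)\le2$. By Lemma 1 and the choice of $z'$,

$$2\epsilon\|z'-x^\circ\|^2\le f(H(m))-f(x^\circ)\le8s^2=\epsilon^2r^2/2 .$$

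Hence $\|z'-x^\circ\|\le r/2$. ∎

*Proof of Theorem 3:* By Lemma 1, $x^\circ$ is the unique optimum, and any output of the algorithm equals $x^\circ$. We show that the algorithm stops.

The vector $\Phi x^\circ$ is an orthogonal projection of $y$, so $a_\ell\le\|x^\circ\|\le r_0$. The enumeration therefore reaches a pair with $(1-\epsilon)a_\ell\le\tau_\ell\le a_\ell$ and

$$k_\ell\le k:=1+\epsilon^{-1}\ln\big(r_0/\min\{a_S,a_I\}\big).$$

This pair is valid, because (7) gives

$$\|g_\ell\|_\infty\le(\lambda-\epsilon)a_\ell\le\lambda(1-\epsilon)a_\ell\le\lambda\tau_\ell .$$

By Lemma 5, Step 1 maintains $\|z-x^\circ\|\le r$. It ends with $r<\min\{a_S,a_I\}$, so the support of $z$ is $T$ and Step 2 accepts it.

At most $O(k^2)$ pairs are tried, each with $O(k)$ calls to HALVE. A call performs $O(N^4\epsilon^{-12})$ updates. An update costs $O(MN+N\log N)$ operations, since the projections reduce to sorting and soft thresholding. Each pair also needs at most one least squares fit. Since $1-\delta\ge2\epsilon$, the stated bound follows. ∎

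*Remark 1.* The RAR of the true support is zero without noise. Condition (7) can then be met exactly when $\delta<\sqrt{(t-1)/t}$, which is the constant of [3]. The new content of Theorem 3 is the noise tolerance: the RAR only has to fit into the slack $1-\kappa\delta$. Since $\kappa\le\sqrt2<1+1/(1+\delta)$, this slack exceeds $\theta_{\rm AO}$ for every $\delta\in(0,1)$.

### C. Exact MLE at Any Fixed Amplitude-to-Noise Ratio

At low amplitudes the MLE may have the wrong support, and (7) may fail for every $T$. The MLE can still be computed, because few indices violate the RAR condition. In this sense the factor 15 in (1) can be replaced by any positive constant.

**Corollary 1.** *Fix $c>0$, and fix $t,\delta$ with $\kappa\delta<1$. Suppose that RIP$(t,\delta)$ holds and that the receiver knows a number $b>0$ with $c\|n\|\le b\le x_{\min}$. Then an optimal solution of $\mathcal P$ can be computed with*

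$$N^{O(1/c^2)}\operatorname{poly}\big(M,N,\log(2+\|y\|/b)\big)$$

*operations. The implied constants depend only on $t$ and $\delta$.*

*Proof:* Put $\theta=(1-\kappa\delta)/2$ and $\epsilon=\theta/2$. Let $x^\circ$ be an optimal solution, supported in an admissible set $T$. Then $\|y-\Phi x^\circ\|\le\|n\|$, so $\|x^\circ-x\|\le2\|n\|/\sqrt{1-\delta}$. It follows that

$$P=\{j\in T:|x^\circ(j)|<b/2\}$$

has at most $16/(c^2(1-\delta))$ elements.

Let $Q=\{j:|g(j)|>\theta b/2\}$, which is disjoint from $T$. Any subset $Q'\subseteq Q\cap\Omega_\ell$ of size at most $K_\ell$ has $\|g_{Q'}\|^2\le2\|n\|^2$. Hence $|Q'|\le s:=8/(c\theta)^2$. So $|Q\cap\Omega_\ell|\le s$ whenever $K_\ell>s$. If $K_\ell\le s$, add all of $T\cap\Omega_\ell$ to $P$ and remove that block from $Q$. Both sets now have size $O(1/c^2)$.

Enumerate all possibilities for $(P,Q)$ that respect the sparsity levels. For each one, form a reduced problem as follows:

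1. Delete the columns in $P\cup Q$.
2. Project $y$ and the remaining columns onto the orthogonal complement of the range of $\Phi_P$.
3. Lower $K_\ell$ by $|P\cap\Omega_\ell|$, and discard any block whose level becomes zero.

The reduced matrix satisfies RIP$(t,\delta)$. Indeed, its norm on a vector $u$ is the minimum of $\|\Phi(u+w)\|$ over $w$ supported in $P$, and $u+w$ has at most $tK_\ell$ nonzero entries per block.

For the correct pair, the fit on $T\setminus P$ has the same coefficients and residual as $x^\circ$. Its RAR is at most $\theta=1-\kappa\delta-2\epsilon$, and the thresholds $\tau_\ell=b/2$ are valid. Lemmas 1, 3 and 5 hold unchanged if only one block remains. So Step 1 of RS-SMLE with these thresholds finds $T\setminus P$. If no block remains, then $P=T$.

For each pair, refit on the union of $P$ and the support found. Every candidate lies in $\Sigma$ and one of them is $x^\circ$. Return a candidate with the smallest value of $f$. ∎

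*Remark 2.* The degree must grow as $c\to0$ unless FPT = W[1]. In the instance of Theorem 1, take $b=\|y\|_1$ and $x=b\mathbf 1_T$ for any admissible $T$, and let $n=y-\Phi x$. Then $\|n\|\le b(1+\sqrt{2k+2})$, so $c$ depends only on $k$. A running time equal to a function of $c$ times a fixed polynomial would make the W[1]-complete $k$-clique problem [14] fixed-parameter tractable.

## V. NUMERICAL COMPARISON OF THE GUARANTEES

The table evaluates the proved bounds at $\delta=0.1$, the value assumed in [1]. It reports no simulations. The last column is a constant $C$ for which $x_{\min}>C\|n\|$ guarantees that the MLE has the true support. For our results, $C$ comes from (3), with $\epsilon=0.001$ in Theorem 3.

| Result | RIP order | Sufficient RAR | $C$ |
|---|---|---|---|
| [1], with the initial-error terms of (1) in addition | $4K$ | not given | 15 |
| [10], one block, no time bound | $2K$ | below 0.8 | 2.31 |
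| Theorem 2, exact AO from any start | $2K$ | 0.809 | 1.68 |
| Theorem 3, $t=2$ | $2K$ | 0.856 | 1.62 |
| Theorem 3, $t=4$ | $4K$ | 0.882 | 1.59 |

As $\epsilon\to0$, the RAR bound in the last row tends to $0.8845\ldots$, while $\mathcal P$ is NP-hard above $0.9$.

No decoder can guarantee the true support with $C<\sqrt{2/(1-\delta)}\approx1.49$. To see this, take $\Phi=\sqrt{1-\delta}\,I$ and two equal-amplitude signals that differ in the position of one entry. Their measurements have a midpoint at distance $\sqrt{(1-\delta)/2}\,x_{\min}$ from each.

Under (3), the error bound of Lemma 2 is half the bound $\frac{2\sqrt{10}}3\|n\|$ of [1]. For Gaussian noise, (1) requires amplitudes of order $\sigma\sqrt M$, whereas (4) requires order $\sigma\sqrt{\log N}$. The latter order is familiar from [6]–[9], and (4) gives explicit constants at which the exact MLE is computed and certified.

## VI. CONCLUSION

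Under the ISLs-RIP of order $tK$, the sparse MLE can be computed without an initial estimate, at the polynomial cost stated in Theorem 3, whenever some support has RAR below $1-\delta\sqrt{t/(t-1)}$. The problem is NP-hard above $1-\delta$, and the two thresholds meet as $t\to\infty$ with $\delta$ fixed. AO with exactly solved subproblems has the smaller sharp threshold $1/(1+\delta)-\delta$.

Two questions remain open. We have not determined the complexity between the two thresholds for fixed $t$. Also, the polynomial bound for RS-SMLE has high degree, and it would be useful to reach the same guarantee at a cost comparable to that of CoSaMP.
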